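# Pure Exploration of Causal Bandits beyond Admissible Sequences: An Exact Sampler and an Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial pure exploration of causal bandits, a learner who knows a causal graph but not its distributions seeks a nearly best intervention. Xiong and Chen bound the sample complexity by a gap-dependent observation threshold, built from the probability $q_a$ of the rarest stratum of each action $a$. Their bound uses observations only for actions that have an admissible sequence. We show that it can be improved in two ways, and that the two cannot be combined.

First, the bound extends to every identifiable action, up to one additive term. After a burn-in, $O(M/q_a)$ observations can be turned into $M$ exact, independent interventional rewards, however deeply the identification formula is nested. Second, for admissible sequences, strata that never occur can be left out of $q_a$.

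For identifiable actions in general, leaving them out is wrong by an exponential factor. We construct $N$ such actions for which every occurring stratum has probability $\Omega(1/\log N)$, yet every algorithm needs $\Omega(N\varepsilon^{-2}\log(1/\delta))$ rounds.

## 1 Introduction

In a causal bandit [2], the arms are interventions on a known causal graph, and each round reveals all observed variables. One passive observation can therefore inform the learner about many arms. Pure exploration asks how many rounds are needed to find an $\varepsilon$-optimal arm with probability $1-\delta$.

Xiong and Chen [1] gave a gap-dependent answer for graphs with hidden variables. They attach to each action $a$ the probability $q_a$ of its rarest stratum, and combine these numbers with the reward gaps into a quantity $H$. Their algorithm uses $O(H\log(|\mathbf A|H/\delta))$ rounds, and they prove a nearly matching lower bound for parallel graphs.

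Their definition of $q_a$ requires an admissible sequence. Every other action gets $q_a=0$, even if its reward is identifiable, as in the front-door and napkin graphs. They remark that general identifiability is hard to analyze. There is reason to expect trouble, since identification formulas on $n$ variables can magnify relative errors by $\exp(n^{0.49})$ [8].

One could improve their theorem by covering more actions or by counting fewer strata. We prove the following.

- **More actions.** The theorem extends to all identifiable actions, with an additive term that does not grow as the gaps shrink (Theorem 2). The tool is a sampler that converts observations into exact interventional rewards at rate $\Omega(q_a)$, with an absolute constant (Theorem 1). It estimates no probabilities, so it has no errors to magnify.
- **Fewer strata.** For admissible sequences, only strata of positive probability need to be counted (Proposition 1).
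- **Not both.** There are instances with $N$ identifiable actions on which the combined improvement would give $H=O(\varepsilon^{-2}\log N)$. They are as hard as a bandit with $N$ unrelated arms (Theorem 3).

All proofs are in the appendix.

**Related Work.** The observation threshold originates in [2], and its gap-dependent form in [1]. Other causal bandit algorithms that allow hidden variables use atomic interventions [14] or covering interventions on sparse graphs [15].

We rely on the complete identification algorithm of [4, 5, 6]. Our two operations on kernels are versions of the fixing and marginalization operations of [16]. Asymptotic estimation of identifiable effects is studied in [12], and numerical stability in [8, 9]. The idea that repeated reweighting amplifies perturbations is from [8]. Our lower bound achieves this with only linearly many occurring strata, and it holds against learners that can intervene.

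The closest finite-sample result is that of Bhattacharyya et al. [7], who learn the joint law of all non-intervened variables. Their bound has factors $(3k)^{2k+6}$ and $\alpha^{-k\ell}$. Here $k$ bounds the district size, $\ell$ is the number of intervened variables, and $\alpha$ is a probability floor on the districts that meet the intervention. For our different task of sampling the reward, and with a floor on all districts, Corollary 1 is linear in $1/\alpha$ and has no factor exponential in $k$.

Rahman, Jordan and Kocaoglu [10] sample from identifiable effects by training conditional generative models along the identification recursion. We follow the same recursion but replay the data. Replaying data from per-state queues is the idea of Mandel et al. [11], for reinforcement learning without hidden variables. What we add is a way to sum out a variable without wasting samples, and the accounting of its cost.

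## 2 Model and Preliminaries

**Causal Models.** The graph $G$ is a DAG on binary observed variables $\mathbf X\cup\{Y\}$ and hidden variables of arbitrary finite range. The reward $Y$ has no children. A *model* gives the law of each variable given its parents. It is *positive* if every configuration of the observed variables has positive probability. Every model is a limit of positive ones, by mixing each observed mechanism with a fair coin.

An action $a=do(\mathbf S=\mathbf s)$ has mean reward $\mu_a$. It is *identifiable* if positive models with the same observational distribution have the same $\mu_a$. An *admissible sequence* [3] is an ordering $X_1,\dots,X_k$ of $\mathbf S$ with disjoint covariate sets $\mathbf Z_1,\dots,\mathbf Z_k$ that satisfy the sequential back-door criterion. We use only its consequence

$$\mu_a=\sum_{\mathbf z}P(Y=1\mid \mathbf s,\mathbf z)\prod_{i=1}^k P(\mathbf z_i\mid \mathbf z_{<i},x_{<i}).\tag{1}$$

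**Pure Exploration.** The learner knows $G$ and an action set $\mathbf A$ that contains the null action $do()$. In each round it plays an action and sees $\mathbf X$ and $Y$. With probability $1-\delta$, it must stop and return an action whose mean is within $\varepsilon$ of the best. If $\varepsilon=0$, we assume that the best action is unique.

Fix a best action $a^*$. Let $\Delta_a=\mu_{a^*}-\mu_a$ for $a\ne a^*$, and let $\Delta_{a^*}$ be the least of these gaps. Put $\bar\Delta_a=\max\{\Delta_a,\varepsilon/2\}$.

## 3 Observation Threshold for Identifiable Actions

We first recall the threshold of [1]. Given numbers $q_a\in[0,1]$, sort the actions by increasing $q_a\bar\Delta_a^2$. Let $H_\tau$ be the sum of $\bar\Delta_a^{-2}$ over the first $\tau$ actions, and put

$$m=\min\big\{\tau\ge1:\ |\{a: q_a\bar\Delta_a^2<1/H_\tau\}|\le\tau\big\},\qquad H=H_m .$$

Call the first $m$ actions *hard* and the others *easy*. Then

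$$\sum_{a\text{ hard}}\bar\Delta_a^{-2}=H,\qquad \bar\Delta_a^{-2}/q_a\le H\ \text{ for every easy }a.\tag{2}$$

To define $q_a$ for a general action, we put identification formulas into a normal form. Fix a list $V_1,\dots,V_n=Y$ of observed variables that includes $\mathbf S$, and let $P$ be its observational law.

A *kernel* $K$ is a sublist in which every variable is marked *random* or *input*, together with a table for each random variable. A *prefix* $h$ is an assignment to an initial segment of the sublist, and $hx$ extends $h$ by the value $x$ of the next variable. If that variable is random, its table gives a distribution $K(\cdot\mid h)$. We write $K(h)$ for the product of the table entries of the random variables in $h$. Thus $P$ is a kernel in which all variables are random.

Two operations apply to a random variable $W$.

- **Release $W$.** Mark it as an input and discard its table.
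- **Sum out $W$.** Delete it from the list. A prefix $h$ of the new list is *late* if it assigns all variables that preceded $W$, and *early* otherwise. For late $h$, let $h\circ w$ be $h$ with $W=w$ inserted. The tables at early prefixes are unchanged, and those at late prefixes are

$$K'(x\mid h)=\sum_w\pi(w\mid h)K(x\mid h\circ w),\qquad \pi(w\mid h)=\frac{K(h\circ w)}{\sum_{w'}K(h\circ w')}.$$

It follows that $K'(h)=\sum_wK(h\circ w)$ for late $h$.

**Definition 1 (Program).** A *program* for $a$ is a family of *branches*, each a sequence of operations applied to $P$. The sets of random variables of the final kernels must be nonempty and pairwise disjoint. Their union $\mathbf D$ must contain $Y$ and avoid $\mathbf S$.

A *run* sets $\mathbf S=\mathbf s$ and sets the other variables outside $\mathbf D$ to $0$. It then draws the variables of $\mathbf D$ in list order, each from the final kernel of its branch. The program is *valid* if, in every positive model, the resulting $Y$ has mean $\mu_a$.

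**Definition 2 (Rarest stratum).** A variable of $\mathbf S$ is *pinned* if no branch sums it out. A *stratum* is a prefix of the full list that does not include $Y$ and agrees with $\mathbf s$ on the pinned variables. Let $q_a$ be the least probability of a stratum, and $\bar q_a$ the least *positive* probability of a stratum. An action without a program has $q_a=0$.

The null action has the list $(Y)$ and $q_{do()}=1$.

**Lemma 1.**

(i) An admissible sequence gives a valid program with one branch and no sum-outs. For it, $q_a=\min_{\mathbf z}P(\mathbf S=\mathbf s,\mathbf Z=\mathbf z)$, as in [1].

(ii) If $a$ is identifiable from the joint law of a set of observed variables containing $\mathbf S\cup\{Y\}$, then a valid program on that set can be found in polynomial time.

For example, the napkin graph (see [17]) has edges $W\to Z\to X\to Y$, with $W$ confounded with both $X$ and $Y$. The action $do(X=1)$ has no admissible sequence. Its program releases $Z$, sums out $W$ and releases $X$, so that $q_a=\min_{w,z}P(w,z,X=1)$.

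## 4 Combinatorial Pure Exploration for Identifiable Actions

### 4.1 Exact Sampling from Observations

Consider a branch with kernels $K_0=P,K_1,\dots,K_L$. Let $V^*$ be the last random variable of $K_L$. Delete all variables after $V^*$ and all operations on them, which changes no remaining table. A *context* of $K_\ell$ is a prefix that does not include $V^*$ and agrees with $\mathbf s$ on the pinned variables.

For each $\ell$ we build a procedure $\mathrm{Draw}_\ell(h)$, which samples from $K_\ell(\cdot\mid h)$ at contexts whose next variable is random. The procedure $\mathrm{Draw}_0(h)$ finds the earliest observation that begins with $h$ and has not yet been used *for $h$*. It returns the value of the next variable in that observation, waiting for more data if necessary. A release leaves the procedure unchanged. A sum-out uses Algorithm 1.

> **Algorithm 1.** Summing out $W$: building $\mathrm{Draw}'$ from $\mathrm{Draw}$.
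>
> Each late context has a queue of bits and a pool of *tags*, which are values of $W$. Both start empty.
>
> $\mathrm{Draw}'(h)$:
> 1. If $h$ is early, return $\mathrm{Draw}(h)$.
> 2. If the queue of $h$ is empty, call $\mathrm{Step}(h)$.
> 3. Remove and return the oldest bit in the queue of $h$.
>
> $\mathrm{Step}(h)$:
> 1. Let $w=\mathrm{Take}(h)$ and $x=\mathrm{Draw}(h\circ w)$.
> 2. Append $x$ to the queue of $h$. If $hx$ is a context, add $w$ to its pool.
>
> $\mathrm{Take}(h)$:
> 1. If $h$ is a shortest late context, return $\mathrm{Draw}(h)$, which is a fresh value of $W$.
> 2. Write $h=gx$. If the last variable of $h$ is an input, return $\mathrm{Take}(g)$.
> 3. While the pool of $h$ is empty, call $\mathrm{Step}(g)$. Remove and return the oldest tag in the pool.

This is rejection sampling in which failed attempts are kept. A tag that moves to the wrong context waits there for later use, and each bit drawn on the way is saved as an answer.

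The full sampler performs runs of the program, one after another, and emits their values of $Y$. To share the data, let $j$ be the number of unpinned variables other than $Y$ at or after the position of a branch's $V^*$. Different branches have different $j$. The branch receives the observations whose index is an odd multiple of $2^j$.

**Theorem 1.** Let $a$ have a valid program on $n$ variables with $q_a>0$. On an infinite stream of observations, the sampler emits independent $\mathrm{Bernoulli}(\mu_a)$ bits. For all $M\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the first $M$ bits are emitted within

$$\frac{60}{q_a}\,\max\Big\{M,\ 18n^2\ln\frac{4n^3}{q_a\delta}\Big\}$$

observations.

The sampler is deterministic and needs no knowledge of $q_a$. It processes $t$ observations in time $t\cdot\mathrm{poly}(n)$, because layer $0$ gives at most $nt$ answers and each answer of a layer uses up a separate answer of the layer below.

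The proof gives each context a budget of available draws. Releasing a variable leaves the budgets unchanged. After a sum-out, a draw at $h$ uses the budget of $h\circ w$ with probability $\pi(w\mid h)\le1$. So the smallest budget does not shrink, apart from a safety factor $1+1/n$ per layer.

On sparse graphs each branch can use a shorter list. A *district* is a connected component of the confounding relation on the observed variables.

**Corollary 1.** Let $G$ have $n$ observed variables and let $a$ be identifiable. Suppose that every configuration of each district together with its parents has probability at least $\alpha$. Then $O\big(n\alpha^{-1}(M+n^2\log\frac{2n}{\alpha\delta})\big)$ observations yield $M$ exact independent rewards of $a$, with probability at least $1-\delta$.

### 4.2 CPE Algorithm

We use successive elimination [13], interleaved with observation as in [1]. Each action has two separate reward sequences, one from its sampler and one from playing it.

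> **Algorithm 2.** All actions start active. For $j=1,2,\dots$, let $r_j=2^{-j}$ and $M_j=\lceil 2^{2j-1}\ln(16|\mathbf A|j^2/\delta)\rceil$.
>
> 1. While some active $a$ has fewer than $M_j$ rewards in each of its sequences, play $a$ once and $do()$ once. Pass the observation to all samplers.
> 2. For each active $a$, let $\hat\mu_a$ be the mean of the first $M_j$ rewards of a sequence that is long enough.
> 3. Deactivate every $a$ with $\hat\mu_a<\max_{b\text{ active}}\hat\mu_b-2r_j$.
> 4. If one action remains or $2r_j\le\varepsilon$, return an active action with the largest $\hat\mu_a$.

**Theorem 2.** Suppose that each action comes with a valid program on at most $n$ variables, or with none. With probability at least $1-\delta$, Algorithm 2 returns an $\varepsilon$-optimal action after

$$T=O\left(\Big(H+\max_{a\text{ easy}}\frac{n^2}{q_a}\Big)\log\frac{2n|\mathbf A|H}{\delta}\right)$$

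rounds.

By (2), the additive term is at most $n^2H$. It is at most $H$ when all easy actions have $\bar\Delta_a\le1/n$, and in that regime we obtain the bound of [1] for all identifiable actions. If no action has an admissible sequence, the bound of [1] is that of an unstructured bandit, however large our $q_a$ are.

For admissible sequences, the same algorithm does better.

**Proposition 1.** Suppose that $a$ has an admissible sequence, and that no term of nonzero weight in (1) conditions on a null event. Then Theorem 2 holds with $\bar q_a$ in place of $q_a$ and with $a$ omitted from the maximum.

## 5 Lower Bound for Identifiable Actions

Proposition 1 suggests that counting empty strata is an artifact of the analysis. For general identifiable actions it is necessary.

**Theorem 3.** Let $N\ge2$, $k=\lceil2\log_2N\rceil$, $0<\varepsilon\le1/(40\sqrt N)$ and $\delta\le2^{-8}$. There are a graph, an action set $\{do(),a_1,\dots,a_N\}$ and models $\xi_0,\dots,\xi_N$ with the following properties.

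(a) Each $a_g$ has a valid program on $9k+1$ variables. In each of the models, $\bar q_{a_g}\ge1/(24(k+9))$. Moreover, every model on the graph with the same observational distribution, positive or not, has the same $\mu_{a_g}$.

(b) Consider any algorithm that errs with probability at most $\delta$ in each of the models. In $\xi_0$, with probability more than $1/2$, it plays more than

$$\frac{N\ln(1/\delta)}{8000\,\varepsilon^2}$$

rounds.

All gaps in $\xi_0$ are zero. So the threshold computed from $\bar q$ has $m\le24(k+9)$ and $H=O(\varepsilon^{-2}\log N)$. The true complexity is $N/\varepsilon^2$ up to logarithmic factors, which is what Theorem 2 gives. The lower bound holds for adaptive learners that see all observed variables in every round.

The construction uses a gadget with $k$ blocks. Each block adds six occurring configurations and multiplies a small imbalance by at least $\sqrt2$. An imbalance of $2^{-k/2}\theta$ in the data thus becomes an imbalance of $\theta$ under intervention. The reward depends on $N$ gadgets, and each has influence of order $N^{-1/2}$ on it.

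The bound does not depend on exact zeros. It persists in positive models that put all but an arbitrarily small probability on the same configurations (Remark 1).

## 6 Future Work

We do not know whether the additive term in Theorem 2 is needed. Theorem 3 concerns one family of graphs, and it remains open to determine which empty strata matter for a given graph. It would also be useful to let the sampler consume interventional rounds.

---

## Appendix A Proof of Theorems

### A.1 Proof of Theorem 1

Assume $q_a>0$. By induction on $\ell$, every context has $K_\ell(h)>0$, and the tables at contexts are continuous functions of $P$. Indeed, a release only removes a factor. In a sum-out, $h\circ w$ is a context whenever $h$ is a late context, because $W$ is unpinned and precedes $V^*$.

A run uses only tables at contexts. Approximating by positive models therefore shows that a run gives $Y$ the mean $\mu_a$.

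Call a procedure *exact* for $K$ if, for every adaptive caller, each answer to $\mathrm{Draw}(h)$ has law $K(\cdot\mid h)$ given all earlier calls and answers. Equivalently, it behaves as if it read from independent i.i.d. stacks, one for each context. The procedure $\mathrm{Draw}_0$ is exact, since the observations can themselves be generated from such stacks.

**Lemma 2.** In Algorithm 1, if $\mathrm{Draw}$ is exact for $K$, then $\mathrm{Draw}'$ is exact for $K'$. For each late $h$, the bits produced by $\mathrm{Step}(h)$ form an initial segment of an i.i.d. sequence with law $K'(\cdot\mid h)$. The tags returned by $\mathrm{Take}(h)$ form an initial segment of an i.i.d. sequence with law $\pi(\cdot\mid h)$.

*Proof.* Think of each tag as carried by a particle that is created at a shortest late context and moves to longer prefixes. The *visible history* consists of all calls, bits and particle positions, but not the tags. The order of operations depends only on the visible history.

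A particle created at $g$ has tag $w$ with probability proportional to $K(g\circ w)$. A step from $h$ to $hx$ multiplies the likelihood of that particle's tag by $K(x\mid h\circ w)$. Passing an input leaves the likelihood unchanged. Hence, given the visible history, the tags are independent, and a particle at $h$ has a tag with law $\pi(\cdot\mid h)$.

It follows that each bit produced by $\mathrm{Step}(h)$ has law $K'(\cdot\mid h)$ given the visible history. The same holds for answers at early contexts. We may therefore generate the visible history from independent i.i.d. stacks. The $i$-th call to $\mathrm{Draw}'(h)$ then returns the $i$-th entry of the stack of $h$, which proves exactness. All loops end almost surely, since $K'(x\mid g)>0$ whenever $gx$ is a context.

Finally, $\mathrm{Take}(h)$ returns each particle at most once. By conditional independence, each tag it returns has law $\pi(\cdot\mid h)$ given the visible history and the tags it returned before. ∎

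Different branches use disjoint observations. So Lemma 2 shows that the runs are independent and correctly distributed. It remains to bound their cost.

**Lemma 3.** Consider a branch on at most $n$ variables in which every context of $K_0$ has probability at least $p>0$. Let $B\ge2n$, and suppose that $\mathrm{Draw}_L$ is called at most $B$ times at each context. With probability at least $1-4n^2p^{-1}e^{-B/(18n^2)}$, the first $\lceil15B/p\rceil$ observations of the branch suffice to answer all calls.

*Proof.* **Step 1: Budgets.** Let $\rho=1+1/n$, and define

$$u_0(h)=e^2Bp^{-1}P(h)\,\rho^{-|h|}.$$

After a release, let $u_{\ell+1}=u_\ell$. After a sum-out, let

$$u_{\ell+1}(h)=\begin{cases}u_\ell(h)/\rho, & h\text{ early},\\[4pt] \displaystyle\min_w\frac{u_\ell(h\circ w)}{\rho\,\pi(w\mid h)}, & h\text{ late}.\end{cases}$$

We claim that every context $h$ of $K_\ell$ satisfies the following, where $x$ ranges over the values for which $hx$ is a context.

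- (B1) $u_\ell(h)\ge B$.
- (B2) If the next variable is random, then $u_\ell(hx)\le u_\ell(h)K_\ell(x\mid h)/\rho$.
- (B3) If the next variable is an input, then $\sum_xu_\ell(hx)\le u_\ell(h)$.

For (B1), note that $u_0\ge e^2B\rho^{-n}$. Each of the fewer than $n$ operations divides the smallest budget by at most $\rho$, and $\rho^{2n}\le e^2$.

Property (B2) holds for $\ell=0$. At a released variable it implies (B3). Now consider a sum-out, and write $K,u$ and $K',u'$ for the kernels and budgets before and after it.

If $h$ is late and its next variable is random, then Bayes' rule gives $\pi(w\mid hx)=\pi(w\mid h)K(x\mid h\circ w)/K'(x\mid h)$. Together with (B2) for $u$, this yields

$$\frac{u(hx\circ w)}{\pi(w\mid hx)}\le\frac{u(h\circ w)}{\pi(w\mid h)}\cdot\frac{K'(x\mid h)}{\rho}.$$

Minimizing over $w$ proves (B2) for $u'$.

If $h$ is late and its next variable is an input, then $\pi(w\mid hx)=\pi(w\mid h)$. Property (B3) follows because a sum of minima is at most the minimum of the sums.

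At a shortest late context $g$ we have $\pi(w\mid g)=K(w\mid g)$, so (B2) for $u$ gives

$$u'(g)\le u(g)/\rho.\tag{3}$$

Hence $u'(hx)\le u(hx)/\rho$ for all early $h$, while $u'(h)=u(h)/\rho$. So (B2) and (B3) also carry over at early contexts.

**Step 2: Bad events.** In a sum-out layer, take a late context $h$ whose next variable is random, and let $r=\lfloor u'(h)\rfloor$. Consider the first $r$ terms of the two i.i.d. sequences of Lemma 2.

- (E1) For some context $hx$, fewer than $u'(hx)$ of the $r$ bits equal $x$.
- (E2) For some $w$, more than $u(h\circ w)$ of the $r$ tags equal $w$.

In (E1), by (B1) and (B2), the expected count is at least

$$\rho u'(hx)-1\ge\big(1+\tfrac1{2n}\big)u'(hx)\ge B.$$

The Chernoff bound gives probability at most $e^{-B/(18n^2)}$ for each $x$.

In (E2), the expected count is at most $u(h\circ w)/\rho$, and this number is at least $B/2$. The probability is at most $e^{-B/(6n^2)}$ for each $w$.

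In layer $0$ there is one more kind of bad event.

- (E3) Fewer than $u_0(h)$ of the first $\lceil15B/p\rceil$ observations begin with $h$.

Here the expected count is at least $\max\{2u_0(h),15B\}$, so the probability is at most $e^{-B}$.

The kernel $K_0$ has at most $1/p$ contexts of each length, and no later kernel has more contexts than $K_0$. There are at most $n$ layers. So the total probability of all bad events is at most $4n^2p^{-1}e^{-B/(18n^2)}$.

**Step 3: Demand.** Suppose that no bad event occurs. We show by downward induction on $\ell$ that $\mathrm{Draw}_\ell(h)$ is called at most $u_\ell(h)$ times. For $\ell=L$ this is (B1), and a release is immediate.

For a sum-out, we first show that $\mathrm{Take}(h)$ is called at most $u'(h)$ times. The proof is by induction from longer late contexts to shorter ones.

If the next variable of $h$ is an input, then $\mathrm{Take}(h)$ is called once for each call to some $\mathrm{Take}(hx)$, and (B3) applies.

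If the next variable is random, then $\mathrm{Take}(h)$ is called once for each $\mathrm{Step}(h)$. After $r=\lfloor u'(h)\rfloor$ steps, the queue of $h$ has received enough bits for all calls to $\mathrm{Draw}'(h)$. Since (E1) fails, the pool of each $hx$ has received enough tags for all calls to $\mathrm{Take}(hx)$. So no further step is triggered.

Since (E2) fails, $\mathrm{Draw}(h\circ w)$ is now called at most $u(h\circ w)$ times. At a shortest late context $g$, the calls to $\mathrm{Draw}(g)$ number at most $u'(g)\le u(g)$, by (3). At early contexts, the calls are simply passed on. This completes the induction. Since (E3) fails, all calls in layer $0$ can be answered. ∎

To finish the proof of Theorem 1, let $B=\max\{M,18n^2\ln(4n^3/(q_a\delta))\}$ and $t=60B/q_a$. During $M$ runs, each context of a final kernel is called at most $M$ times.

Consider a branch with index $j$. Each context of its $K_0$ leaves at least $j$ unpinned variables other than $Y$ unassigned. It therefore has probability at least $p=2^jq_a$, and in particular $p\le1$.

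Among the first $t$ observations, this branch receives at least $\lfloor t/2^{j+1}\rfloor=\lfloor30B/p\rfloor\ge\lceil15B/p\rceil$. By Lemma 3 and a union bound over at most $n$ branches, the failure probability is at most $4n^3q_a^{-1}e^{-B/(18n^2)}\le\delta$. ∎

### A.2 Proof of Theorem 2

**Correctness.** For each action, sequence and phase $j$, consider the event that the sequence reaches length $M_j$ and the mean of its first $M_j$ rewards differs from $\mu_a$ by more than $r_j$. By Hoeffding's inequality, this event has probability at most $\delta/(8|\mathbf A|j^2)$. For simulated rewards with $q_a>0$, we use Theorem 1 here.

The bound also holds for simulated rewards when $q_a=0$. For fixed $t$, the output of the sampler is a function of $t$ observations, which take finitely many values. The event is defined by a strict inequality. So the bound for positive models passes to their limit, and we then let $t\to\infty$.

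These probabilities sum to less than $\delta/2$. Suppose that none of the events occurs. Then $a^*$ is never deactivated, and the returned action is $\varepsilon$-optimal.

**Sample complexity.** Suppose that $a$ is active in a phase $j\ge2$. Then $\varepsilon<2r_{j-1}$, because the algorithm did not stop. Also $\Delta_a\le4r_{j-1}$: for $a\ne a^*$ this holds because $a$ survived, and for $a^*$ because another action survived. So $\bar\Delta_a\le8r_j$, which also holds for $j=1$.

Let $\Lambda=\log(2n|\mathbf A|H/\delta)$. By (2), $\bar\Delta_a^{-2}\le H$ for every $a$. Hence $a$ never needs more than some fixed number $M_a=O(\bar\Delta_a^{-2}\Lambda)$ of rewards.

Apply Theorem 1 to every easy action, with $M=M_a$ and confidence parameter $\delta/(2|\mathbf A|)$. By (2), with probability at least $1-\delta/2$, all their samplers have produced enough rewards after

$$t^*=O\Big(\big(H+\max_{a\text{ easy}}n^2/q_a\big)\Lambda\Big)$$

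observations. From then on, the loop selects only hard actions, and it selects each at most $M_a$ times in total. Therefore $T\le2\big(t^*+\sum_{a\text{ hard}}M_a\big)$, and (2) gives the claim. ∎

### A.3 Proof of Theorem 3

**Step 1: An amplifier.** Fix $\gamma\in[0,1/2]$. We use $6k+2$ weighted *cells*:

- $c_0^\pm$, of weight $108(1\pm\gamma)$;
- for $1\le j\le k$, the cells $c_j^\pm$, $b_j^\pm$ and $d_j^\pm$, of weights $1$, $3$ and $8$.

The total weight is $24(k+9)$.

A *move* labels every cell $+$, $-$ or $0$, and drops some cells. It then rescales the remaining cells of each label so that the total weight of that label is preserved. Block $j$ consists of three moves, in which all cells not mentioned have label $0$.

1. Give label $\pm$ to $c_{j-1}^\pm,c_j^\pm,b_j^\pm,d_j^\pm$. Drop $c_{j-1}^\pm$.
2. Give label $\pm$ to $c_j^\pm,d_j^\pm,b_j^\mp$. Drop $d_j^\pm$.
3. Give label $+$ to $c_j^+,c_j^-,b_j^+,b_j^-$. Drop $b_j^\pm$.

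Perform blocks $1,\dots,k$ in order, and let $\nu_i$ be the normalized weights after $i$ moves. Before block $j$, write the weights of $c_{j-1}^\pm$ as $s_j(1\pm\gamma_{j-1})$, where $s_j=108+12(j-1)$ and $\gamma_0=\gamma$. The final law $\nu_{3k}$ gives probability $(1\pm\gamma_k)/2$ to $c_k^\pm$.

**Lemma 4.** For every $\theta\in(0,1/2]$, there is a $\gamma\le2^{-k/2}\theta$ with $\gamma_k=\theta$. If $\gamma=0$, then $\gamma_k=0$.

*Proof.* After the first move of block $j$, the cells $c_j^\pm,b_j^\pm,d_j^\pm$ have weights proportional to $1\pm y$, $3(1\pm y)$ and $8(1\pm y)$, where

$$y=\frac{s_j}{s_j+12}\,\gamma_{j-1}\in[0.9\gamma_{j-1},\ \gamma_{j-1}].$$

In the second move, label $\pm$ has total weight proportional to $12\pm6y$, of which $4\mp2y$ is kept. The third move preserves the ratio of $c_j^+$ to $c_j^-$. Therefore

$$\frac{1+\gamma_j}{1-\gamma_j}=\frac{1+y}{1-y}\Big(\frac{2+y}{2-y}\Big)^2,\qquad\text{that is,}\qquad \gamma_j=y\,\frac{8+y^2}{4+5y^2}.$$

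The first form shows that $\gamma_j$ increases with $y$. The second shows that $\gamma_j\ge\frac{11}7y$ for $y\le1/2$. Since $0.9\cdot\frac{11}{7}=\frac{99}{70}>\sqrt2$, we get $\gamma_j\ge\sqrt2\min\{\gamma_{j-1},1/2\}$, and hence $\gamma_k\ge\min\{2^{k/2}\gamma,1/2\}$. The map $\gamma\mapsto\gamma_k$ is continuous and fixes $0$, so the intermediate value theorem applies. ∎

**Step 2: A causal gadget.** For $1\le i\le3k$, the gadget has hidden variables $C_i,U_i$ and observed variables $W_i,X_i$. The variable $W_i$ is a label, stored in two bits, with the unused code read as $0$. The edges are

$$C_{i+1}\to C_i\leftarrow U_{i+1},\qquad C_i\to W_i\to X_i\leftarrow U_i,\qquad W_{i+1}\leftarrow X_i\to X_{i+1}.$$

The variable $U_i$ consists of independent bits $U_i(w)$, one for each label $w$. The bit $U_i(w)$ equals $1$ with probability equal to the fraction of the weight of label $w$ that move $i$ keeps. If no cell has that label, the bit is $1$.

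Draw the cell $C_{3k}$ from $\nu_{3k}$, and then undo the moves. Let $w$ be the label of $C_i$ in move $i$. If $U_i(w)=1$, put $C_{i-1}=C_i$. Otherwise, draw $C_{i-1}$ from $\nu_{i-1}$ conditioned on the dropped cells of label $w$. This also defines an auxiliary cell $C_0$. Since moves preserve the weight of each label, induction gives $C_i\sim\nu_i$ for all $i$.

Put $X_0=1$. If $X_{i-1}=1$, let $W_i$ be the label of $C_i$ in move $i$, and let $X_i=U_i(W_i)$. If $X_{i-1}=0$, let $W_i=0$ and $X_i=0$. The *output* of the gadget is $R=X_{3k}\cdot\mathrm{sign}(C_{3k})$, where $\mathrm{sign}(c_k^\pm)=\pm1$.

Without intervention, the gadget has the following property.

> (∗) The observed variables and $R$ are a function of $C_0$, and this function does not depend on $\gamma$.

To see this, suppose that $X_{i-1}=1$ and $C_{i-1}=C_0$. The cells $C_i$ and $C_{i-1}$ have the same label in move $i$, so $W_i$ is the label of $C_0$. Also, $X_i=1$ exactly when move $i$ does not drop $C_0$, and in that case $C_i=C_0$. Induction proves (∗).

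In particular, $R=\pm1$ exactly when $C_0=c_k^\pm$. So, without intervention, $R$ has a symmetric law that does not depend on $\gamma$.

**Step 3: The bandit.** Take $N$ independent gadgets, with outputs $R^{(1)},\dots,R^{(N)}$. The parents of $Y$ are the variables $X_{3k}$ and $C_{3k}$ of every gadget. With $\lambda=N^{-1/2}$, let

$$P(Y=1\mid\text{parents})=\frac12+\frac14\sin\Big(\lambda\sum_gR^{(g)}\Big).$$

Action $a_g$ sets all observed variables of gadget $g$ to the values they take when $C_0=c_k^+$. In particular, it sets every $X_i$ to $1$, so that $R^{(g)}$ becomes a random sign with mean $\gamma_k^{(g)}$.

Factoring the characteristic function of the sum gives $\mu_{do()}=1/2$ and

$$\mu_{a_g}=\frac12+\beta\gamma_k^{(g)},\qquad \beta=\frac{\sin\lambda}{4}\,\big(\mathbb E\cos\lambda R\big)^{N-1}\ge\frac{\sin\lambda}{8}\ge\frac{\lambda}{10}.$$

Here $R$ is the output of a gadget without intervention, and we used $\mathbb E\cos\lambda R\ge1-1/(2N)$.

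Put $\theta=2\varepsilon/\beta\le20\varepsilon\sqrt N\le1/2$. In $\xi_0$, every gadget has $\gamma=0$. In $\xi_g$, gadget $g$ instead has the $\gamma$ given by Lemma 4. Then $\mu_{a_g}=1/2+2\varepsilon$ in $\xi_g$, while all other means are $1/2$.

**Step 4: Proof of (a).** Fix a gadget and use the list $W_1,X_1,\dots,W_{3k},X_{3k},Y$. In any model on the graph, let $P_i$ be the law of the variables after $X_i$ under $do(X_i=1)$. Let $P_0$ be the observational law.

Under $do(X_{i-1}=1)$, the variable $X_i$ is a function of $W_i$, $U_i$ and private noise. Now consider $W_i$ and the values that the later variables would take if $X_i$ were set to $1$. They are functions of $C_i,\dots,C_{3k}$, of $U_{i+1},\dots,U_{3k}$, of the other gadgets and of private noise. All of these are jointly independent of $U_i$. Hence

$$P_i(\cdot)=\sum_wP_{i-1}(W_i=w)\,P_{i-1}(\cdot\mid W_i=w,\ X_i=1),\tag{4}$$

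provided that $P_{i-1}(X_i=1\mid W_i=w)>0$ for each $w$ of positive probability. Moreover, $\mu_{a_g}=P_{3k}(Y=1)$.

Equation (4) releases $X_i$ and sums out the two bits of $W_i$. Applying it for $i=1,\dots,3k$ is therefore a valid program on $9k+1$ variables.

In our models the proviso holds, because each move keeps some cell of every label in use. By induction on $i$, any model with the same $P_0$ has the same $P_i$, and hence the same $\mu_{a_g}$. By (∗), each stratum of positive probability corresponds to a nonempty set of cells. Every cell has probability at least $1/(24(k+9))$, which proves (a).

**Step 5: Proof of (b).** We bound the divergence from $\xi_0$ to $\xi_g$ in one round.

Suppose that $a_g$ is played. The observed variables of gadget $g$ are then constants, and the other gadgets have the same law in both models. Given those gadgets, $Y$ is Bernoulli, with means in $[1/4,3/4]$ that differ by at most $\frac14\theta\sin\lambda\le4\varepsilon$. The divergence is at most

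$$\frac{(4\varepsilon)^2}{3/16}<86\,\varepsilon^2 .$$

Suppose that any other action is played. By (∗), the feedback is the same randomized function of the cell $C_0$ of gadget $g$ in both models. The divergence is therefore at most

$$\frac{108}{24(k+9)}\ln\frac1{1-\gamma^2}\le\frac23\gamma^2\le\frac23\,2^{-k}\theta^2<\frac{400\,\varepsilon^2}{N},$$

where we used $2^k\ge N^2$.

Let $T$ be the number of rounds played, and suppose that $\Pr_0(T\le t)\ge1/2$. Let $\mathcal E_g$ be the event that $T\le t$ and the answer is not $a_g$. Then $\Pr_g(\mathcal E_g)\le\delta$. For all but at most one $g$, we also have $\Pr_0(\mathcal E_g)\ge1/4$.

We use the change-of-measure inequality [18, Lemma 1]. It states that the expected sum of the one-round divergences up to a stopping time is at least the binary divergence $\mathrm{kl}(\Pr_0(\mathcal E),\Pr_g(\mathcal E))$, for any event $\mathcal E$ determined by that time. Let $T_g$ count the plays of $a_g$ up to time $\min\{T,t\}$. Since $\mathrm{kl}(p,p')\ge p\ln(1/p')-\ln2$ and $\delta\le2^{-8}$, we obtain

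$$86\,\varepsilon^2\,\mathbb E_0T_g+\frac{400\,\varepsilon^2t}{N}\ \ge\ \frac14\ln\frac1\delta-\ln2\ \ge\ \frac18\ln\frac1\delta .$$

Summing over $N-1\ge N/2$ values of $g$ gives $486\,\varepsilon^2t\ge\frac N{16}\ln(1/\delta)$. Thus $t\ge N\ln(1/\delta)/(7776\,\varepsilon^2)$, which proves (b). ∎

**Remark 1.** Flip each non-intervened observed bit of the gadgets independently, with a small probability, before it is passed to its children. All the models become positive. Let $\eta$ be the probability that some bit flips. Each mean reward moves by at most $\eta$.

Condition on the flips and use the convexity of divergence. Each one-round divergence then grows by at most $\eta$ times the divergence between the laws of the hidden variables. That divergence is finite, because the two laws have the same support. Both bounds in Step 5 are strict, so (b) still holds when $\eta$ is small enough.

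## Appendix B Remaining Proofs

**Proof of Lemma 1.** For (i), use the list $\mathbf Z_1,X_1,\dots,\mathbf Z_k,X_k,Y$ and release every $X_i$. A run then realizes (1), and all of $\mathbf S$ is pinned.

For (ii), treat the unlisted variables as hidden and work in the latent projection onto the listed set $\mathbf V$, ordered topologically with $Y$ last. Write $Q[\mathbf C]$ for the law of $\mathbf C$ under intervention on $\mathbf V\setminus\mathbf C$. Let $\mathbf D$ be the set of ancestors of $Y$, including $Y$, after $\mathbf S$ is deleted. Let $\mathbf D_b$ be the districts of the subgraph induced by $\mathbf D$. We use the following facts from [4, 5, 6].

The law of $\mathbf D$ under $a$ is $\prod_bQ[\mathbf D_b]$, evaluated at $\mathbf s$, and it does not depend on the variables outside $\mathbf D\cup\mathbf S$. The action is identifiable exactly when each $\mathbf D_b$ can be reached from $\mathbf V$ by steps of the following two kinds. Such steps can be found in polynomial time.

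1. Replace the current set $\mathbf C$ by an ancestral subset $\mathbf C'$ of its induced subgraph. Then $Q[\mathbf C']=\sum_{\mathbf c\setminus\mathbf c'}Q[\mathbf C]$.
2. Replace $\mathbf C$ by a district $\mathbf C'$ of its induced subgraph. Then $Q[\mathbf C']=\prod_{V_i\in\mathbf C'}Q_i/Q_{i-1}$, where $Q_i$ is $Q[\mathbf C]$ summed over the variables of $\mathbf C$ that follow $V_i$.

Suppose that $Q[\mathbf C]$ is represented by a kernel whose random variables are $\mathbf C$. The first step sums out $\mathbf C\setminus\mathbf C'$. The second releases $\mathbf C\setminus\mathbf C'$, because $Q_i/Q_{i-1}$ is the table of $V_i$. One branch for each $\mathbf D_b$ thus gives a valid program. ∎

**Proof of Corollary 1.** Each $\mathbf D_b$ lies in a district $\mathbf C$ of the whole graph, and its branch may begin with the step from $\mathbf V$ to $\mathbf C$. By [4], $Q[\mathbf C]$ is the product, over $V_i\in\mathbf C$, of the conditional probabilities of $V_i$ given the earlier variables of $\mathbf C\cup\mathrm{Pa}(\mathbf C)$.

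So the branch can be run on this shorter list, starting with the release of $\mathrm{Pa}(\mathbf C)\setminus\mathbf C$. All its initial contexts have probability at least $\alpha$. Give the branches disjoint residue classes of observations modulo $n$, and apply Lemma 2, and Lemma 3 with $p=\alpha$. ∎

**Proof of Proposition 1.** The program has one branch and no sum-outs. Each run therefore makes at most one call to $\mathrm{Draw}_0$ at each context. By hypothesis, it calls only contexts of positive probability. There are at most $n/\bar q_a$ of these, and each has probability at least $\bar q_a$.

By the Chernoff bound, with probability at least $1-\delta$, each of them occurs $M$ times in the branch's share of the first $O\big((M+\log(n/(\bar q_a\delta)))/\bar q_a\big)$ observations. Use this bound in place of Theorem 1 in the sample complexity part of Section A.2. The correctness argument there is unchanged. ∎
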